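# The Panel Length Needed for Causal Inference with Function-Valued Fixed Effects and Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao and Wu (2025) prove that aggregate effects of a continuous treatment have root-$N$ asymptotically normal estimators in a two-way fixed effects model with sequentially exogenous treatment. Their response function has a known form and is shared by all individuals. This paper lets each individual have, in addition, an unknown dose-response curve in an arbitrary reproducing kernel Hilbert space. We construct an estimator that uses $n$ follow-up periods and establish its asymptotic normality. Their two main theorems are the case of constant curves and $n=0$. The error is governed by an explicit deterministic recursion. For every dense Hilbert class of differentiable curves and every linear causal estimand, the same recursion bounds the error of all estimators from below, so the required panel length is determined up to a constant factor. For analytic curves on an interval, the average causal response requires exactly of order $(\log N)^2\log\log N$ periods.

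## 1 Introduction

Many continuous treatments, such as aid, taxes and subsidies, are adjusted in response to past outcomes. Xiao and Wu (2025) provide a potential outcome framework that accommodates this feedback. Their Theorem 1 shows that GMM plug-in estimators of aggregate causal effects are root-$N$ asymptotically normal. Their Theorem 2 is the least squares counterpart under strict exogeneity. Both assume that the response function is known up to finitely many coefficients, and that unobserved differences among individuals shift only the level of the outcome.

The first restriction has been relaxed by Klosin and Vilgalys (2022) and, with feedback and time effects, by Wu, Sun and Xiao (2026). In these papers the individual effect remains a scalar. Their debiasing also needs a square-integrable representer for the average derivative. No such representer exists when the treatment density is bounded away from zero on an interval support.

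The second restriction is harder to remove. Chernozhukov et al. (2026) allow nonparametric individual responses under time homogeneity, a condition akin to strict exogeneity. With feedback, even an average of random slopes is generally not identified in short panels (Chamberlain, 2022). Lee (2026) derives bounds for that case, and Bonhomme (2025) surveys the area. Large-$T$ corrections, such as those of Fernández-Val and Lee (2013) and Beyhum et al. (2026), are developed for models with finitely many parameters per individual. We know of no published result that gives the necessary panel length for a general class of individual curves under feedback.

This paper makes three contributions.

First, we extend the theorems of Xiao and Wu (2025) to individual effects that are unknown functions of the treatment (Theorem 1). The functions may be correlated with the whole treatment path. Time effects are unrestricted, and no model of treatment assignment is estimated.

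Second, we show that the estimator uses the smallest possible number of periods, up to a constant factor (Theorem 2). This holds class by class and estimand by estimand. It is not tied to a smoothness scale or to a rate of eigenvalue decay.

Third, we evaluate the requirement. At a typical dose it is controlled by a log-determinant of the class (Proposition 1). Average causal responses can need more: for analytic curves the log-determinant has order $(\log N)^2$, while the required length has order $(\log N)^2\log\log N$ (Theorem 3).

Several ingredients are borrowed. Weights that depend only on past regressors were used for debiasing by Deshpande et al. (2018). Processing data backward in time appears in Jain et al. (2021), and is related to the forward deviations of Arellano and Bover (1995). Our recursion resembles Tyler's (1987) scatter iteration. Log-determinant potentials are familiar from Srinivas et al. (2010), and deriving lower bounds from a dual of linear estimation follows Donoho (1994).

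Section 2 sets out the model and Section 3 the estimator. Section 4 contains the general theory, which Section 5 applies to analytic curves. Section 6 discusses the scope of the results and Section 7 concludes. Proofs are in the Appendix.

## 2 Model setup

### 2.1 Basic framework

For individual $i=1,\dots,N$ we observe an outcome $Y_{it}$, a treatment $D_{it}\in[0,1]$ and covariates $X_{it}$. Histories up to $t$ are written $\overline D_{it}$ and $\overline X_{it}$. We condition on the time effects $V_t$ and assume that individuals are i.i.d. Their distribution may change with $N$.

The estimands refer to the *study periods* $t=1,\dots,T$, with $T$ fixed. There are also $n\ge0$ *follow-up dates* $t_1<\dots<t_n$ after $t_0=T$. A superscript $j$ denotes a variable at date $t_j$. We write $\mathcal F_i^j=\sigma(\overline X_{it_j},\overline D_{it_j})$ and $\mathcal F^j=\bigvee_i\mathcal F_i^j$.

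Let $S_{it}$ consist of $D_{it}$ and a fixed number, possibly zero, of its lags. Let $\mathcal H$ be a separable reproducing kernel Hilbert space of measurable functions of $s$ that contains the constants. Thus $h(s)=\langle K_s,h\rangle$, and we assume the norm is scaled so that $\|K_s\|\le1$. Bounded linear functionals are identified with elements of $\mathcal H$. For an operator $A$ we write $A[h]=\langle h,Ah\rangle$. The constants $c,C>0$ may change from line to line and never depend on $N$ or $n$.

### 2.2 Model for potential outcomes

We replace the scalar individual effect in the FEC-SEI model of Xiao and Wu (2025) by a random curve $U_i\in\mathcal H$:
$$
\mathrm E[Y_{it}(\overline d_t)\mid\overline X_{it},U_i]=\beta'X_{it}+\tau(\overline d_t,Z_{it})+U_i(s_t)+V_t .
$$
Here $Z_{it}$ is a subvector of $X_{it}$, and $\tau$ is linear in its parameters. Write $\beta'X_{it}+\tau(\overline D_{it},Z_{it})=R_{it}'\phi$. Under their sequential conditional independence assumption SCIA-I, which conditions on $U_i$, the observed data satisfy
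$$
Y_{it}=R_{it}'\phi+U_i(S_{it})+V_t+\varepsilon_{it},\qquad \mathrm E[\varepsilon_{it}\mid\overline X_{it},\overline D_{it},U_i]=0. \tag{1}
$$
We maintain (1) throughout. The vector $R_{it}$ may be empty.

### 2.3 Causal estimands

Let $U_*=\mathrm EU_i$. We consider estimands of the form
$$
CE=f(\phi,\mathrm EQ_i)+\ell(U_*),\qquad \ell=\mathrm E\ell_i .
$$
The first term is the estimand of Xiao and Wu (2025), with $f$ continuously differentiable and $Q_i$ observed. In the second, $\ell_i$ is an observed bounded functional with $\ell_i(1)=0$. The main cases are:

- The average causal response $ACRW_t$ has $\ell_i(h)=\partial h(S_{it})/\partial d_t$.
- The overall response $ACRW^*$ uses the average of these functionals over the study periods.
- The average treatment effect $ATEW_t$ against a fixed benchmark $s^*$ has $\ell_i(h)=h(S_{it})-h(s^*)$.
- The effects $ACR_t$ and $ATE_t$ at a given dose replace $S_{it}$ by that dose.

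### 2.4 Assumptions

Let $\Delta$ denote first differencing over the study periods, and let $\mathbf R_i$ have rows $\Delta R_{it}'$. Let $\mathbf W_i$ be an instrument matrix, for example the usual block-diagonal matrix of lagged treatments and covariates.

**Assumption 1 (study periods).** $\mathbf W_i$, $Q_i$ and $\ell_i$ are $\mathcal F_i^0$-measurable, and $\mathrm E[\mathbf W_i'\Delta\varepsilon_i]=0$. The quantities $\phi$, $\mathrm EQ_i$ and $\mathbf G=\mathrm E[\mathbf W_i'\mathbf R_i]-\mathrm E[\mathbf W_i']\mathrm E[\mathbf R_i]$ do not depend on $N$, and $\mathbf G$ has full column rank. The norms of $\mathbf R_i$ and $\mathbf W_i'\mathbf R_i$ are uniformly integrable, as are the squared norms of $\mathbf W_i'\Delta\varepsilon_i$, $\mathbf W_i$, $\Delta\varepsilon_i$, $Q_i$ and $\ell_i$.

For a fixed distribution these are the usual GMM rank and moment conditions.

**Assumption 2 (follow-up dates).** There are a known probability measure $\mu$ and constants $\kappa\in(0,1]$ and $\sigma$ such that:

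(a) $\|U_i\|^2$ is uniformly integrable, and the $R_i^j$ are uniformly bounded.

(b) $\mathrm P(S_i^j\in\cdot\mid\mathcal F_i^{j-1})\ge\kappa\mu$.

(c) $\mathrm{Var}(R_i^j\mid S_i^j,\mathcal F_i^{j-1})\succeq\kappa\,\mathrm E[R_i^jR_i^{j\prime}\mid S_i^j,\mathcal F_i^{j-1}]$ and $\mathrm E[R_i^jR_i^{j\prime}\mid\mathcal F_i^{j-1}]\succeq\kappa I$.

(d) $\mathrm E(\sum_ja_j\varepsilon_i^j)^2\le\sigma^2\sum_j\mathrm Ea_j^2$ for all square-integrable $\mathcal F_i^j$-measurable $a_j$.

Part (b) is overlap given the observed past. If $S_{it}$ contains lags, the follow-up dates should be spaced accordingly. Part (c) separates the regressors from the curve, so terms such as $d$ and $d^2$ belong in $U_i$. Part (d) holds for martingale difference errors with bounded conditional variance. It also holds for strictly exogenous errors whose conditional covariance matrix has bounded eigenvalues, and for sums of the two.

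## 3 Estimation of aggregate treatment effects

We first define the *precision recursion*. Set $A_0=I$ and, for $k\ge0$,
$$
v_k(L)=A_k^{-1}[L]=\sup_{h\neq0}\frac{L(h)^2}{A_k[h]},\qquad
\eta_k(s)=\frac1{v_k(K_s)+1/N},\qquad
A_{k+1}[h]=A_k[h]+\int\eta_kh^2\,d\mu. \tag{2}
$$
It depends only on $\mathcal H$, $\mu$ and $N$. As $k$ grows, $v_k$ decreases and $\eta_k\in[1/2,N]$ increases. With $u_k=\sum_{l<k}\eta_l$ we have $A_k[h]=\|h\|^2+\int u_kh^2d\mu$. Define also the operator $\mathcal C$ by $\mathcal C[h]=\int h^2d\mu$.

**Step 1: the curves.** Choose an integer $k\le n/2$. If $k=0$, set $\widehat U_i=0$. Otherwise let $b=\lfloor n/(2k)\rfloor$ and discard dates so that $n=2kb$. Assign to date $j$ the stage $l(j)=\lfloor(n-j)/b\rfloor$. For arrays $\mathbf h=(h_1,\dots,h_N)\in\mathcal H^N$ define
$$
\mathbf M_l[\mathbf h]=\min_{c\in\mathbb R}\sum_i\int\eta_l(h_i-c)^2d\mu,\qquad
\mathbf A_n=I,\qquad \mathbf A_{j-1}=\mathbf A_j+\mathbf M_{l(j)}/b .
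$$
Start from $\mathbf h^n=0$ and move backward in time. For $j=n,\dots,1$, let $\mathbf h^{j-1}$ minimize
$$
\mathbf A_j[\mathbf h-\mathbf h^j]+N\min_{c,\varphi}\sum_i\{Y_i^j-h_i(S_i^j)-c-R_i^{j\prime}\varphi\}^2. \tag{3}
$$
Set $(\widehat U_1,\dots,\widehat U_N)=\mathbf h^0$.

**Step 2: the common parameters.** Let $\mathbf y_i$ collect the differences $\Delta\{Y_{it}-\widehat U_i(S_{it})\}$ over the study periods. A subscript dot denotes a cross-sectional mean. For a fixed positive definite $\boldsymbol\Omega$, put
$$
\widehat{\mathbf G}=\frac1N\sum_i(\mathbf W_i-\mathbf W_\cdot)'\mathbf R_i,\qquad
\widehat{\mathbf B}=(\widehat{\mathbf G}'\boldsymbol\Omega\widehat{\mathbf G})^{-1}\widehat{\mathbf G}'\boldsymbol\Omega,\qquad
\widehat\phi=\widehat{\mathbf B}\,\frac1N\sum_i(\mathbf W_i-\mathbf W_\cdot)'\mathbf y_i .
$$

**Step 3: the aggregate effect.** Set $\widehat{CE}=f(\widehat\phi,Q_\cdot)+\ell_\cdot(\widehat U_\cdot)$.

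Because (3) runs backward, the weight that a functional of $\mathbf h^0$ places on $Y_i^j$ depends only on treatments and covariates up to date $j$. Feedback therefore does not correlate the weight with $\varepsilon_i^j$.

## 4 Asymptotic theory

Let $\mathbf B=(\mathbf G'\boldsymbol\Omega\mathbf G)^{-1}\mathbf G'\boldsymbol\Omega$, and let $f_\phi,f_Q$ be the gradients of $f$ at $(\phi,\mathrm EQ_i)$. Define
$$
\psi_i=f_\phi'\mathbf B(\mathbf W_i-\mathrm E\mathbf W_i)'\Delta\varepsilon_i+f_Q'(Q_i-\mathrm EQ_i)+\ell(U_i-U_*)+(\ell_i-\ell)(U_*).
$$
Its estimate $\widehat\psi_i$ replaces expectations by sample means, $(\phi,\mathbf B,U_i)$ by their estimates, and $\Delta\varepsilon_i$ by the cross-sectionally demeaned residual $\mathbf y_i-\mathbf R_i\widehat\phi$. Finally, let
$$
\omega_N^2=\mathrm Ev_k(\ell_\cdot)+\sup_{s,s'}v_k(K_s-K_{s'}),
$$
where the second term is omitted if $R_{it}$ is empty.

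**Theorem 1.** *Under (1) and Assumptions 1 and 2, there is a constant $C_0$, depending only on $\kappa$ and the bound on $R_i^j$, with the following property. If $k\le N$, $n\ge C_0k$ and $\omega_N\to0$, then*
$$
\widehat{CE}-CE=\frac1N\sum_i\psi_i+O_p(\omega_N)+o_p(N^{-1/2}).
$$
*If also $N\omega_N^2\to0$ and $\liminf\mathrm E\psi_i^2>0$, then*
$$
\frac{\sqrt N(\widehat{CE}-CE)}{(N^{-1}\sum_i\widehat\psi_i^2)^{1/2}}\stackrel d\longrightarrow N(0,1).
$$

Suppose $\mathcal H$ consists of the constants. Then $\ell_i=0$ and $K_s=K_{s'}$, so $\omega_N=0$ with $n=k=0$, and Assumption 2 is not needed. The estimator and its limit are those of Theorem 1 of Xiao and Wu (2025). Under strict exogeneity, the choice $\mathbf W_i=(\Delta\Delta')^{-1}\mathbf R_i$ gives the two-way fixed effects estimator and their Theorem 2.

In general,
$$
\mathrm Ev_k(\ell_\cdot)=(1-1/N)v_k(\ell)+\mathrm Ev_k(\ell_i)/N. \tag{4}
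$$
The last term is always $O(1/N)$. It is $o(1/N)$ if $k\to\infty$, $\mathcal C$ is injective and $\ell_i$ lies in a fixed compact set, because $A_k\succeq I+k\mathcal C/2$.

Without regressors, the error is therefore $O_p(N^{-1/2}+v_k(\ell)^{1/2})$, with $k$ proportional to $n$. The next theorem shows that the second term cannot be avoided.

**Theorem 2.** *Let $S_{it}=D_{it}$, let $\mu$ be uniform, and let $R_{it}$ be empty. Let $\mathcal H\subset C^1[0,1]$ be dense in $C[0,1]$. Suppose the $T+n$ doses are independent, with a fixed bounded density $f_D$ in the study periods and law $\mu$ afterward.*

*There are $c>0$ and an integer $C_1$ such that the following holds for every estimand of Section 2.3 and all $1\le n\le N$. There exist two potential outcome models satisfying SCIA-I, (1) and Assumptions 1 and 2, with bounds independent of $N$ and $n$, such that every estimator $\widetilde{CE}$ obeys*
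$$
\mathrm P\big(|\widetilde{CE}-CE|\ge c\,v_{C_1n}(\ell)^{1/2}\big)\ge1/4
$$
*under at least one of them.*

Suppose some estimator is root-$N$ consistent over these models with $n\le N/C_1$ follow-up periods. Then $Nv_{C_1n}(\ell)=O(1)$, and so ours is root-$N$ consistent with $C_0C_1n$ periods.

The speed of the recursion is related to the size of the class through $\Gamma(u)=\log\det(I+u\mathcal C)$.

**Proposition 1.** *For every $\mathcal H$, $\mu$ and $k\ge1$,*
$$
N\int v_k(K_s)\,d\mu(s)\ge\Gamma(N)-k,\qquad \mu\{s:v_k(K_s)>1/N\}\le3\,\Gamma(Nk)/k .
$$

## 5 An application

Let $S_{it}=D_{it}$ and let $\mu$ be uniform. Let $p_0,p_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. For $a>0$ define
$$
\|h\|^2=c_a\sum_{j\ge0}e^{aj}\Big(\int hp_j\Big)^2,\qquad c_a=\sum_{j\ge0}(2j+1)e^{-aj}.
$$
Since $p_j^2\le2j+1$, we have $\|K_s\|\le1$. This space contains all polynomials and exponentials. Every function analytic near $[0,1]$ belongs to it for small enough $a$.

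Consider $ACRW_t$ or $ACRW^*$, so that $\ell(h)=\int h'f_D$ for the relevant dose density $f_D$. Suppose that $f_D$ is fixed, has bounded variation and is bounded away from zero.

**Theorem 3.** *Let $L_N=(\log N)^2\log\log N$. There are constants $0<c<C$ such that:*

*(i) If $n\ge CL_N$ and Assumptions 1 and 2 hold, then some $k$ of order $L_N$ satisfies $n\ge C_0k$ and $N\omega_N^2\to0$. Hence Theorem 1 gives root-$N$ inference, with or without regressors.*

*(ii) If $n\le cL_N$, then no estimator is root-$N$ consistent under all sequences of models satisfying (1) and Assumptions 1 and 2.*

For this class $\Gamma(N)\asymp(\log N)^2$. By Proposition 1, a multiple of $(\log N)^2$ periods suffices for root-$N$ estimation of contrasts between most doses. The average causal response also depends on the curves at the two ends of the dose range. The proof shows that the poorly learned region near an endpoint shrinks only by a constant factor in each $(\log N)^2$ periods. This produces the extra factor $\log\log N$.

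## 6 Discussions

First, Theorem 1 is not confined to very smooth curves. For the Sobolev space of integer order $p\ge2$ on $[0,1]$ with uniform $\mu$, the Gagliardo–Nirenberg inequality gives the hypothesis of Lemma 3 below with $\alpha=1-1/(2p)$. Hence $n/N^{1/(2p-1)}\to\infty$ suffices for the estimands of Section 5.

Second, the optimality claim has limits. It holds up to a constant factor in $n$, and it is proved for curves of the current dose. We do not claim that the second term of $\omega_N$ is necessary for every estimand. One of the two models in Theorem 2 has serially dependent errors, which both (1) and Assumption 2(d) permit.

Third, the researcher must specify $\mathcal H$ and $\mu$. Knowledge of $\kappa$ can be avoided by letting $b$ diverge slowly. Covariates enter parametrically, so our model and that of Wu, Sun and Xiao (2026) are not nested.

## 7 Conclusion

Root-$N$ inference on aggregate effects of a continuous treatment remains possible under feedback when every individual has an unknown response curve. The cost is a follow-up period, whose length is determined up to a constant by recursion (2). Finding the best constant and choosing $\mathcal H$ from the data are left for future work.

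## Appendix: Proofs

### A.1 Three lemmas

**Lemma 1.** *Let $(z_i,e_i)$, $i\le N$, be independent, with $z_i$ uniformly bounded, $\mathrm Ez_iz_i'\succeq\lambda I$ for some $\lambda>0$, and $\sum_i\mathrm Ez_ie_i=0$. Let $\Pi$ be the residual projection of the regression on $z_i$. Then $\mathrm E|(I-\Pi)\mathbf e|^2\le CN^{-1}\sum_i\mathrm Ee_i^2$.*

*Proof.* On the event $\sum_iz_iz_i'\succeq(\lambda N/2)I$, we have $|(I-\Pi)\mathbf e|^2\le2|\sum_iz_ie_i|^2/(\lambda N)$. The sum has mean zero and independent terms, so $\mathrm E|\sum_iz_ie_i|^2\le C\sum_i\mathrm Ee_i^2$.

Off this event, $|(I-\Pi)\mathbf e|^2\le\sum_ie_i^21_{B_i}$, where $B_i$ is the event that $\sum_{i'\ne i}z_{i'}z_{i'}'\succeq(\lambda N/2)I$ fails. The event $B_i$ is independent of $e_i$. It has probability $O(1/N)$ by Chebyshev's inequality in the Frobenius norm. Q.E.D.

**Lemma 2.** *Suppose (1) and Assumption 2 hold, $k\le N$, and $n\ge C_0k$ with $C_0$ large enough. Let $\mathbf L=(L_1,\dots,L_N)$ be square-integrable and $\mathcal F^0$-measurable, with $\sum_iL_i(1)=0$. Put $\Lambda=1+N^{-1}\sum_i\|U_i\|^2$. Then*
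$$
\mathrm E\Big[\Lambda^{-1}\Big\{\sum_iL_i(\widehat U_i-U_i)\Big\}^2\Big]\le CN\sum_i\mathrm Ev_k(L_i).
$$

*Proof.* For $k=0$ this is the Cauchy–Schwarz inequality, so let $k\ge1$. Write $\mathbf P_j=\mathbf A_j^{-1}\preceq I$ and $\mathbf K_j\mathbf h=(h_i(S_i^j))_{i\le N}$. Then $\|\mathbf K_j\|\le1$. Let $\Pi_j$ be the residual projection for $z_i=(1,R_i^{j\prime})'$.

*Step 1: a weighted representation.* Set $\mathbf r_0=\mathbf L$. Let $\mathbf w_j$ minimize
$$
\mathbf P_j[\mathbf r_{j-1}-\mathbf K_j^*\mathbf w]+|\mathbf w|^2/N \tag{A1}
$$
over the range of $\Pi_j$, and put $\mathbf r_j=\mathbf r_{j-1}-\mathbf K_j^*\mathbf w_j$. With $\mathbf T_j=\Pi_j\mathbf K_j$ and $\mathbf J_j=(\mathbf T_j\mathbf P_j\mathbf T_j^*+I/N)^{-1}$, the solutions of (A1) and (3) are
$$
\mathbf w_j=\mathbf J_j\mathbf T_j\mathbf P_j\mathbf r_{j-1},\qquad
\mathbf h^{j-1}=\mathbf h^j+\mathbf P_j\mathbf T_j^*\mathbf J_j(\Pi_j\mathbf Y^j-\mathbf T_j\mathbf h^j).
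$$
So $\mathbf w_j$ is square-integrable and $\mathcal F^j$-measurable, and
$$
\langle\mathbf r_{j-1},\mathbf h^{j-1}\rangle=\langle\mathbf r_j,\mathbf h^j\rangle+\mathbf w_j'\mathbf Y^j .
$$
The vector $\mathbf w_j$ is orthogonal to the constant and to the regressors. Summing over $j$ and using (1),
$$
\sum_iL_i(\widehat U_i-U_i)=-\langle\mathbf r_n,\mathbf U\rangle+\sum_j\mathbf w_j'\boldsymbol\varepsilon^j. \tag{A2}
$$

*Step 2: two bounds on $\mathbf P_j$.* We have
$$
\mathbf M_l[\mathbf h]=\sum_i\int\eta_l(h_i-h_\cdot)^2d\mu+N\min_c\int\eta_l(h_\cdot-c)^2d\mu .
$$
Hence $\mathbf A_j$ is block diagonal for the splitting of $\mathcal H^N$ into arrays with mean zero and arrays with equal entries. On the first block it acts coordinatewise by an operator that dominates $A_{l(j)}$, where $l(0)=2k$. On the second it dominates $I$. The array with $K_s$ in position $i$ and zeros elsewhere therefore satisfies
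$$
\mathbf P_j[(0,\dots,K_s,\dots,0)]\le v_{l(j)}(K_s)+1/N=1/\eta_{l(j)}(s). \tag{A3}
$$

Next let $c_*$ be the $\eta_k$-weighted mean of a function $h$, so that $|c_*|\le\|h\|$. Because $\eta_l$ increases in $l$,
$$
N^{-1}\mathbf A_0[(h,\dots,h)]\ge\|h\|^2+k\int\eta_k(h-c_*)^2d\mu\ge(1+\|1\|)^{-2}A_k[h-c_*].
$$
Since $L_\cdot(h)=L_\cdot(h-c_*)$, it follows that
$$
\mathbf P_0[\mathbf L]\le\sum_iv_k(L_i-L_\cdot)+CNv_k(L_\cdot)\le C\sum_iv_k(L_i). \tag{A4}
$$

*Step 3: one date.* In this step all expectations are conditional on $\mathcal F^{j-1}$. We drop the date from $S_i,R_i,\mathbf K,\Pi$ and write $\eta=\eta_{l(j)}$ and $\mathbf M=\mathbf M_{l(j)}$. We bound the minimum of (A1) by evaluating it at a trial vector.

By Assumption 2(b), $\mu$ has a density $\rho_i\le1/\kappa$ with respect to the conditional law of $S_i$. Let $m_i$ and $\Sigma_i$ be the conditional mean and variance of $R_i$ given $S_i$. By Assumption 2(c), $m_i$ lies in the range of $\Sigma_i$ and $m_i'\Sigma_i^+m_i\le1/\kappa$. Define
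$$
\chi_i=\rho_i(S_i)\{1-m_i'\Sigma_i^+(R_i-m_i)\}.
$$
For every bounded $g$,
$$
\mathrm E\chi_ig(S_i)=\int g\,d\mu,\qquad \mathrm E\chi_ig(S_i)R_i=0,\qquad \mathrm E\chi_i^2g(S_i)^2\le2\kappa^{-2}\int g^2d\mu .
$$

Let $\mathbf g=\mathbf P_{j-1}\mathbf r_{j-1}$, let $c$ attain the minimum defining $\mathbf M[\mathbf g]$, and set
$$
a_i=b^{-1}\chi_i\,\eta(S_i)\{g_i(S_i)-c\}.
$$
The triples $(a_i,S_i,z_i)$ are independent across $i$. They satisfy $\sum_i\mathrm Ez_ia_i=0$ and $\mathrm E\mathbf K^*\mathbf a=\mathbf M\mathbf g/b$. Since $\eta\le N$,
$$
N^{-1}\sum_i\mathrm Ea_i^2\le\sum_i\mathrm E[a_i^2/\eta(S_i)]\le C\,\mathbf M[\mathbf g]/b^2. \tag{A5}
$$
Assumptions 2(a) and 2(c) give $\mathrm Ez_iz_i'\succeq\lambda I$, so Lemma 1 is available.

Take $\Pi\mathbf a$ as the trial vector, and put $\mathbf d=\mathbf K^*\Pi\mathbf a-\mathrm E\mathbf K^*\mathbf a$. Since $\mathbf r_{j-1}=\mathbf A_j\mathbf g+\mathbf M\mathbf g/b$, the value of (A1) is
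$$
\mathbf A_j[\mathbf g]-2\langle\mathbf g,\mathbf d\rangle+\mathbf P_j[\mathbf d]+|\Pi\mathbf a|^2/N .
$$
Write $\mathbf d=(\mathbf K^*\mathbf a-\mathrm E\mathbf K^*\mathbf a)-\mathbf K^*(I-\Pi)\mathbf a$. Independence, (A3), Lemma 1 and (A5) give
$$
\mathrm E\,\mathbf P_j[\mathbf d]\le2\sum_i\mathrm E[a_i^2/\eta(S_i)]+2\mathrm E|(I-\Pi)\mathbf a|^2\le C\,\mathbf M[\mathbf g]/b^2 .
$$
By (A5), $\mathrm E|\Pi\mathbf a|^2/N$ obeys the same bound.

For the cross term, let $e_i=g_i(S_i)-z_i'\gamma$, where $\gamma$ minimizes $\sum_i\mathrm Ee_i^2$. Then $\sum_i\mathrm Ez_ie_i=0$ and $\sum_i\mathrm Ee_i^2\le\|\mathbf g\|^2\le\mathbf A_j[\mathbf g]$. Because $\sum_i\mathrm Ez_ia_i=0$, we have $\mathrm E\langle\mathbf g,\mathbf d\rangle=-\mathrm E\,\mathbf e'(I-\Pi)\mathbf a$. Applying Lemma 1 to both $\mathbf e$ and $\mathbf a$,
$$
2|\mathrm E\langle\mathbf g,\mathbf d\rangle|\le C\Big(\frac{\mathbf A_j[\mathbf g]\,\mathbf M[\mathbf g]}{Nb^2}\Big)^{1/2}\le\frac{\mathbf M[\mathbf g]}{2b}+\frac{C\mathbf A_j[\mathbf g]}{Nb}.
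$$
Finally, $\mathbf A_j[\mathbf g]+\mathbf M[\mathbf g]/b=\mathbf P_{j-1}[\mathbf r_{j-1}]$. So once $b$ exceeds a constant, which determines $C_0$,
$$
\mathrm E\big[\mathbf P_j[\mathbf r_j]+|\mathbf w_j|^2/N\mid\mathcal F^{j-1}\big]\le\Big(1+\frac C{Nb}\Big)\mathbf P_{j-1}[\mathbf r_{j-1}].
$$

*Step 4: conclusion.* Iterate over the $2kb$ dates. Since $k\le N$, the product of the factors is bounded, and (A4) yields
$$
\mathrm E\|\mathbf r_n\|^2+N^{-1}\sum_j\mathrm E|\mathbf w_j|^2\le C\sum_i\mathrm Ev_k(L_i). \tag{A6}
$$
The first term of (A2) has square at most $N\Lambda\|\mathbf r_n\|^2$.

For the second term, let $i\ne i'$ and $j'\le j$. Conditioning on $\mathcal F_i^j$ and on all other individuals shows that $\mathrm E[w_{ji}\varepsilon_i^j\,w_{j'i'}\varepsilon_{i'}^{j'}]=0$. Applying Assumption 2(d) conditionally on the other individuals gives
$$
\mathrm E\Big(\sum_j\mathbf w_j'\boldsymbol\varepsilon^j\Big)^2=\sum_i\mathrm E\Big(\sum_jw_{ji}\varepsilon_i^j\Big)^2\le\sigma^2\sum_j\mathrm E|\mathbf w_j|^2 .
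$$
The lemma now follows from (A6). Q.E.D.

**Lemma 3.** *Let $\alpha\in(0,1)$. Suppose $\sup h^2\le Cu^{-\alpha}(\|h\|^2+u\int h^2d\mu)$ for all $h\in\mathcal H$ and $u\ge1/2$. Then for $k\ge1$,*
$$
\sup_sv_k(K_s)\le C\{k^{-\alpha/(1-\alpha)}+(Nk)^{-\alpha}\}.
$$

*Proof.* Let $x_k=\inf_su_k(s)$. Then $x_1\ge1/2$ and $\sup_sv_k(K_s)\le Cx_k^{-\alpha}$. Hence $x_{k+1}\ge x_k+c\min(x_k^\alpha,N)$.

Put $\theta_k=\min(k^{\alpha/(1-\alpha)},N)$ and $y_k=c'k\theta_k$, with $c'\le1/2$. We have $y_{k+1}-y_k\le Cc'\theta_k$ and $\min(y_k^\alpha,N)\ge c'^\alpha\theta_k$. For small $c'$, induction gives $x_k\ge y_k$, which is the claim. Q.E.D.

### A.2 Proof of Theorem 1

Note that $\Lambda=O_p(1)$. Let $\mathbf d_i$ collect the differences $\Delta\{(\widehat U_i-U_i)(S_{it})\}$, so that
$$
\mathbf y_i=\mathbf R_i\phi+\Delta V+\Delta\varepsilon_i-\mathbf d_i .
$$
Each coordinate of $N^{-1}\sum_i(\mathbf W_i-\mathbf W_\cdot)'\mathbf d_i$ is a sum of $T-1$ terms of the form $\sum_iL_i(\widehat U_i-U_i)$. Here
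$$
L_i=N^{-1}(\zeta_i-\zeta_\cdot)(K_{S_{it}}-K_{S_{i,t-1}}),
$$
and $\zeta_i$ is an entry of $\mathbf W_i$. By Lemma 2, each term is $O_p(\omega_N)$. Also $\widehat{\mathbf B}\to\mathbf B$ in probability, and $(\mathbf W_\cdot-\mathrm E\mathbf W_i)'\Delta\varepsilon_\cdot=O_p(1/N)$. Hence
$$
\widehat\phi-\phi=\mathbf B\,\frac1N\sum_i(\mathbf W_i-\mathrm E\mathbf W_i)'\Delta\varepsilon_i+O_p(\omega_N)+o_p(N^{-1/2}).
$$

Lemma 2 with $L_i=\ell_\cdot/N$ gives $\ell_\cdot(\widehat U_\cdot-U_\cdot)=O_p(\omega_N)$. Both $\|\ell_\cdot-\ell\|$ and $\|U_\cdot-U_*\|$ are $O_p(N^{-1/2})$, so
$$
\ell_\cdot(U_\cdot)-\ell(U_*)=\ell(U_\cdot-U_*)+(\ell_\cdot-\ell)(U_*)+O_p(1/N).
$$
A first-order expansion of $f$ proves the first claim.

The $\psi_i$ are i.i.d. with mean zero and uniformly integrable squares. The Lindeberg theorem therefore applies, and $N^{-1}\sum_i\psi_i^2-\mathrm E\psi_i^2=o_p(1)$. It remains to show that $N^{-1}\sum_i(\widehat\psi_i-\psi_i)^2=o_p(1)$ when $N\omega_N^2\to0$. Call an array negligible if its mean square over $i$ is $o_p(1)$.

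For each $i$, apply Lemma 2 to three arrays:

- $(\zeta_i-\zeta_\cdot)(K_{S_{it}}-K_{S_{i,t-1}})$ in position $i$ and zero elsewhere;
- $\ell_\cdot$ in position $i$ and zero elsewhere;
- $\ell_i/N$ in every position.

Each resulting bound is at most $CN\omega_N^2$, using (4) for the third. Averaging over $i$ shows that $(\mathbf W_i-\mathbf W_\cdot)'\mathbf d_i$, $\ell_\cdot(\widehat U_i-U_i)$ and $\ell_i(\widehat U_\cdot-U_\cdot)$ are negligible. Lemma 2 also gives $\mathbf d_\cdot=o_p(1)$.

The norms of $(\mathbf W_i-\mathbf W_\cdot)'(\mathbf R_i-\mathbf R_\cdot)$ have average $O_p(1)$ and, by uniform integrability, maximum $o_p(N)$. The products of these matrices with $\widehat\phi-\phi=O_p(N^{-1/2})$ are therefore negligible. Every other term in $\widehat\psi_i-\psi_i$ is a common $o_p(1)$ factor times an array with mean square $O_p(1)$. Q.E.D.

### A.3 Proof of Theorem 2

Let $F\ge1$ bound $f_D$. Put $\epsilon=1/(4F)$ and $d=\lceil4F\rceil$. We omit the index $i$.

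*Step 1: a comparison recursion.* Cover $[0,1]$ by finitely many short intervals. By density, each has some $h\in\mathcal H$ with $h\ge1$ on the interval and $\int h^2\le\epsilon/2$. Choose $u_\circ$ so that $\|h\|^2\le\epsilon u_\circ/2$ for all of these functions.

Run (2) from $\tilde A_0=I+u_\circ\mathcal C$, and mark the resulting objects by tildes. The chosen functions show that $\tilde\eta_0\le\epsilon u_\circ$. Hence $\tilde A_1\preceq(1+\epsilon)\tilde A_0$.

The map $\mathcal T:A_k\mapsto A_{k+1}$ preserves the operator order, and $\mathcal T(\theta A)\preceq\theta\mathcal T(A)$ for $\theta\ge1$. By induction,
$$
A_k\preceq\tilde A_k\preceq(1+u_\circ)A_k,\qquad \tilde M_k:=\tilde A_{k+1}-\tilde A_k\preceq\epsilon\tilde A_k. \tag{A7}
$$

*Step 2: one dose.* Let $D$ have density at most $F$. Fix $r\ne0$ in $\mathcal H$ and put $g=\tilde A_k^{-1}r$. For every real $w$,
$$
\tilde v_k(r-wK_D)+w^2/N\ge\tilde v_k(r)(1-z),\qquad z=\tilde\eta_k(D)g(D)^2/\tilde v_k(r)\in[0,1].
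$$
Now $(\mathrm E\sqrt{1-z})^2\ge(1-\mathrm Ez)^2\ge1-2\mathrm Ez$. So, for $w$ any function of $D$,
$$
\Big(\mathrm E\sqrt{\tilde v_k(r-wK_D)+w^2/N}\Big)^2\ge\tilde v_k(r)-2F\tilde M_k[g]\ge(\tilde A_k+4F\tilde M_k)^{-1}[r]\ge\tilde v_{k+d}(r). \tag{A8}
$$
The middle inequality applies $1-2x\ge1/(1+4x)$, valid on $[0,1/4]$, to the operator $F\tilde A_k^{-1/2}\tilde M_k\tilde A_k^{-1/2}$. The last holds because $\tilde M_k$ increases in $k$. For $r=0$, (A8) is trivial.

*Step 3: duality.* Let $w_t$ be bounded functions of $\overline D_t$, and put $r_t=\ell-\sum_{s\le t}w_sK_{D_s}$. By (A8) and the convexity of $x\mapsto\sqrt{x^2+y}$ for $y\ge0$, the process
$$
\Big\{\tilde v_{n+d(T+n-t)}(r_t)+N^{-1}\sum_{s\le t}w_s^2\Big\}^{1/2},\qquad t=0,\dots,T+n,
$$
is a submartingale. By (A7), its initial value is at least $2c\,v_{C_1n}(\ell)^{1/2}$ for suitable $c$ and $C_1$.

Give $\mathcal H\times\mathbb R^{T+n}$ the norm $\{\tilde v_n(r)+|y|^2/N\}^{1/2}$. Consider the $L^1$ space of functions of the dose path with values in it. We have shown that $(\ell,0)$ lies at distance at least $2c\,v_{C_1n}(\ell)^{1/2}$ from the subspace of all $(\sum_tw_tK_{D_t},-w)$.

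The dual of this space is the corresponding $L^\infty$ space. The Hahn–Banach theorem therefore gives functions $\delta\in\mathcal H$ and $\rho\in\mathbb R^{T+n}$ of the dose path with
$$
\tilde A_n[\delta]+N|\rho|^2\le1\ \text{a.s.},\qquad
\mathrm E[\delta(D_t)-\rho_t\mid\overline D_t]=0,\qquad
\mathrm E\ell(\delta)\ge2c\,v_{C_1n}(\ell)^{1/2}. \tag{A9}
$$

By the closed graph theorem, $\sup|h'|\le C\|h\|$ on $\mathcal H$. Hence
$$
\sup h^2\le\int h^2+2\int|hh'|\le C\|h\|\Big(\int h^2\Big)^{1/2}.
$$
Lemma 3 applies with $\alpha=1/2$. Since $n\le N$, it gives $\sup\delta^2\le\sup_sv_n(K_s)\le C/n$. Consequently
$$
\|\delta\|\le1,\qquad\sum_t\{\delta(D_t)-\rho_t\}^2\le C\quad\text{a.s.} \tag{A10}
$$

*Step 4: two models.* Let $V_t=0$, and let the $\xi_t$ be i.i.d. standard normal and independent of the doses.

In the first model, $U=\delta$ and $Y_t(\overline d_t)=U(d_t)+\xi_t$.

In the second, $U=0$ and $Y_t(\overline d_t)=\xi_t+\{\delta(d_t)-\rho_t\}$, where $\delta$ and $\rho$ are evaluated at the path $(\overline d_t,D_{t+1},\dots,D_{T+n})$. By (A9), the term in braces has mean zero for almost every $\overline d_t$. We set it to zero for the remaining histories.

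In both models, the potential outcomes from date $t$ onward are independent of $\overline D_t$ given $U$. So SCIA-I and (1) hold. Assumptions 1 and 2 hold with uniform bounds. For Assumption 2(d) in the second model, use (A10) and the Cauchy–Schwarz inequality.

Given the doses, the observed outcomes in the two models are Gaussian with identity covariance, and their means differ by $\rho$. The Kullback–Leibler divergence between the two samples is $N\mathrm E|\rho|^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The estimands differ by $\mathrm E\ell(\delta)$. Any estimator therefore errs by at least half this amount, with probability at least $1/4$, under one of the models. Q.E.D.

### A.4 Proof of Proposition 1

The positive operator $A_l^{-1/2}(A_{l+1}-A_l)A_l^{-1/2}$ has trace
$$
\pi_l=\int\frac{v_l(K_s)}{v_l(K_s)+1/N}\,d\mu\le1,
$$
which decreases in $l$. So $\log\det A_{l+1}-\log\det A_l$ lies between $\pi_l\log2$ and $\pi_l$.

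The first claim follows from
$$
\Gamma(N)\le\log\det(A_k+N\mathcal C)\le k+N\,\mathrm{tr}(A_k^{-1}\mathcal C).
$$
For the second, $A_k\preceq I+Nk\,\mathcal C$ gives $k\pi_k\log2\le\Gamma(Nk)$. The set in question has measure at most $2\pi_k$. Q.E.D.

### A.5 Proof of Theorem 3(i)

*Step 1: reduction to polynomials.* Take $m=\lceil C\log N\rceil$ so large that the part of $K_s$ orthogonal to the polynomials of degree below $m$ has norm at most $N^{-3}$. Let $\mathbf p=(p_0,\dots,p_{m-1})'$, so that $|\mathbf p|^2\le m^2$. Let $H_k\succeq I$ be the matrix of the form $A_k$ in this basis, and put $q_k=\mathbf p'H_k^{-1}\mathbf p$.

For large $N$, all indices used below are at most $N$, so $u_k\le N^2$. If $g$ is the polynomial part of $h$, then $|h-g|\le N^{-3}\|h\|$, and hence $A_k[g]\le3A_k[h]$. It follows that $v_k(K_s)\le6q_k(s)+1/N$.

The sets $B_k=\{q_k>1/N\}$ decrease in $k$, and
$$
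\eta_k\ge1/(8q_k)\ \text{on }B_k,\qquad\eta_k\ge N/8\ \text{off }B_k. \tag{A11}
$$

*Step 2: a potential.* Let $\varphi(x)=x-1-\log x$ for $0<x\le1$, and $\varphi(x)=0$ for $x>1$. Put $u^*=2Nm^2$ and $\Psi_k=\mathrm{tr}\,\varphi(H_k/u^*)$. Then $\Psi_k$ is nonnegative and decreasing, and $\Psi_0\le m\log u^*\le Cm^2$.

Let $\Xi=\frac18\int_{B_k}\mathbf p\mathbf p'/q_k$. By (A11), $H_{k+1}\succeq H_k+\Xi$. Also $\Xi\preceq H_k/8$. Since $-\varphi'(x)\ge1/x-1$, for $t\in[0,1]$ we have
$$
-\frac d{dt}\mathrm{tr}\,\varphi\Big(\frac{H_k+t\Xi}{u^*}\Big)\ge\mathrm{tr}\Big[\Big\{(H_k+t\Xi)^{-1}-\frac I{u^*}\Big\}\Xi\Big]\ge\frac18\int_{B_k}\Big(\frac89-\frac1{2Nq_k}\Big).
$$
Therefore
$$
\Psi_k-\Psi_{k+1}\ge\mu(B_k)/21. \tag{A12}
$$

*Step 3: the potential is small when $B_k$ is small.* For measurable $E\subset[0,1]$, Andréief's identity gives
$$
\det\int_E\mathbf p\mathbf p'=\frac1{m!}\int_{E^m}\det[p_{j-1}(s_i)]^2\,ds=c_m\int_{E^m}\prod_{i<j}(s_i-s_j)^2ds,
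$$
with $c_m$ independent of $E$. The map $s\mapsto\mu(E\cap[0,s])$ does not increase distances, and it carries Lebesgue measure on $E$ to Lebesgue measure on $[0,\mu(E)]$. Rescaling that interval to $[0,1]$ yields
$$
\det\int_E\mathbf p\mathbf p'\ge\mu(E)^{m^2}.
$$

By (A11), $H_{k+16m^2}\succeq u^*\int_{B_k^c}\mathbf p\mathbf p'$. This integral is at most $I$, and $\varphi(x)\le-\log x$ on $(0,1]$. So $\Psi_{k+16m^2}\le-m^2\log\{1-\mu(B_k)\}$. Using $\Psi_0\le Cm^2$ when $\mu(B_k)>1/2$, we obtain
$$
\Psi_{k+16m^2}\le Cm^2\mu(B_k). \tag{A13}
$$

*Step 4: conclusion.* By (A12) and (A13),
$$
\Psi_k-\Psi_{k+17m^2}\ge m^2\mu(B_{k+m^2})/21\ge c\,\Psi_{k+17m^2}.
$$
After $O(m^2\log m)$ steps we therefore have $\Psi_k\le\varphi(1/2)$. Then $H_k\succeq Nm^2I$, so $B_k$ is empty.

After $\lceil m^2\log m\rceil$ further steps, $u_k\ge u:=Nm^2(\log m)/8$ everywhere. For this $k$, which has order $L_N$,
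$$
\sup_sv_k(K_s)\le m^2/u+N^{-6}=o(1/N).
$$
Integration by parts gives $|\ell(h)|\le C\sup|h|$, so $v_k(\ell)=o(1/N)$. By dominated convergence,
$$
v_k(\ell_i)\le\sum_j\frac{\sup|p_j'|^2}{c_ae^{aj}+u}\to0 .
$$
By (4), $N\omega_N^2\to0$. Q.E.D.

### A.6 Proof of Theorem 3(ii)

By Theorem 2, it suffices to show that $Nv_k(\ell)\to\infty$ for $k\le cL_N$. We use three classical facts.

- For $s\in[0,1]$ and $m\ge1$, some polynomial $\pi$ of degree at most $m$ has $\pi(s)=1$ and $\int\pi^2\le C(\sqrt s/m+m^{-2})$. This is the Christoffel function bound for the Legendre weight (Nevai, 1979).
- A function analytic and bounded by $M$ in the Bernstein ellipse with parameter $\varrho>1$ around $[0,1]$ is uniformly within $CM\varrho^{-j}$ of a polynomial of degree below $j$ (Bernstein's approximation theorem).
- On that ellipse, a polynomial of degree $m$ is bounded by $\varrho^m$ times its maximum modulus on $[0,1]$ (Bernstein's growth inequality).

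*Step 1: test functions.* For $x\in[0,1/2]$ define the entire function
$$
\Theta_x(s)=2+\cosh\big(m\sqrt{x-s}\big).
$$
Fix $\varrho$ with $\varrho^2>e^a$. The last two facts give $\|\Theta_x\pi\|^2\le e^{Cm}\int\pi^2$ for all $\pi$ of degree at most $m$. Choose $m=\lfloor c\log N\rfloor$ so that $e^{Cm}\le N$.

Put $N'=Nm^3$ and
$$
\bar u_x(s)=N'\exp\{-2m\sqrt{(x-s)_+}\}.
$$
Then $N'/4\le\bar u_x\Theta_x^2\le9N'$ on $[0,1]$. Consequently
$$
u_k\le\bar u_x\quad\text{implies}\quad A_k[\Theta_x\pi]\le10N'\int\pi^2. \tag{A14}
$$

*Step 2: a barrier for the recursion.* Let $x_0=1/2$ and $x_{k+1}=(1-C_2/m^2)x_k$, where $C_2$ is chosen below. We claim that $u_k\le\bar u_{x_k}$ as long as $x_k\ge1/m$ and $k\le m^3$. This holds for $u_0=0$. Suppose it holds at $k$.

For $s\ge x_{k+1}$, we have $u_{k+1}(s)\le(k+1)N\le N'=\bar u_{x_{k+1}}(s)$.

For $s<x_{k+1}$, take $\pi$ from the first fact. By (A14),
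$$
\eta_k(s)\le\frac{A_k[\Theta_{x_k}\pi]}{\Theta_{x_k}(s)^2}\le40\,\bar u_{x_k}(s)\int\pi^2\le C_2\,\bar u_{x_k}(s)\frac{\sqrt{x_k}}m .
$$
The last step uses $x_k\ge1/m$ and fixes the absolute constant $C_2$. On the other hand,
$$
\frac{\bar u_{x_{k+1}}(s)}{\bar u_{x_k}(s)}\ge1+\frac{m(x_k-x_{k+1})}{\sqrt{x_k}}=1+C_2\frac{\sqrt{x_k}}m .
$$
This proves the claim.

*Step 3: conclusion.* For small $c$ and large $N$, the claim covers every $k\le cm^2\log m$. Fix such a $k$ and write $x=x_k\ge1/m$. The function $\Theta_x$ decreases on $[0,x]$, and its total variation on $[x,1]$ is at most $m$. Hence
$$
|\ell(\Theta_x)|\ge(\inf f_D)(\cosh\sqrt m-1)-m\sup f_D\ge ce^{\sqrt m}.
$$
By (A14) with $\pi=1$,
$$
Nv_k(\ell)\ge\frac{N\ell(\Theta_x)^2}{10N'}\ge\frac{ce^{2\sqrt m}}{m^3}\to\infty .
$$
Since $m^2\log m$ has order $L_N$, the proof is complete. Q.E.D.
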